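# The cost of target-preserving invariance: a sharp worst-case rate for joint imputation under known masking

Claude

*Autonomous unpublished manuscript*

**Abstract.** One imputation model often serves several indicators, such as value, debt and their ratio. A target-preserving diagnostic changes the amounts, keeps every household's outcome for one indicator, and records how far the refitted estimate moves. We determine how small this movement can be, in the worst case, for a model that learns from covariates. The $H$ households are observed independently with known probabilities, and movement is measured in units of $H^{-1/2}$.

Consider design-unbiased estimators of the two mean log amounts, together with their difference. On an explicit design, one of $H$ binary covariates determines the ratio. If all three estimators move by $o(1/\log H)$, the ratio estimator has asymptotically no average gain over Horvitz–Thompson.

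Conversely, fix a finite set of admissible amounts and a positive lower bound on the probabilities. For finite families $\mathcal Q$ of bounded tasks and $\mathcal F$ of bounded predictors, put $n=H/\log(H|\mathcal F||\mathcal Q|)$. We construct one joint predictive law that, on every panel and for every task, asymptotically matches the best predictor and moves by $O(1/\log n)$. The construction uses exhaustive search. For mean log amounts alone, averaged lasso paths attain the logarithmic order.

## 1 Introduction

A model fitted to incomplete financial amounts is rarely used for a single indicator. The same predictive law supplies mean residence value, mean debt and the share of highly leveraged households. It is natural to ask that each estimate depend only on the outcomes that define its target. Rescaling both of a household's amounts should leave a ratio estimate alone, and rescaling its debt should leave a value estimate alone.

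The source paper, *Target-preserving diagnostics* (TPD below), turns the first requirement into a diagnostic. Its Proposition 3.1 shows that a joint Gaussian model passes when both log amounts share one response-linear fit. It leaves amount-dependent designs and penalties untreated, and these include variable selection. Its experiments find that invariance does not ensure accuracy, and direct task regression has the lowest observed error in its application. We ask whether one fitted distribution can be as accurate as direct regression for every task while also passing every task's diagnostic.

It can do so asymptotically, but in the worst case only at a logarithmic rate. Under known independent masking, Theorem 3.1 gives a design on which the gain from covariates is at most a constant times the sensitivity times $\log H$. It covers all design-unbiased estimators that respect the identity $\log(D/V)=\log D-\log V$. Theorem 3.2 constructs a joint imputation rule with sensitivity of the matching order, for finite sets of amounts, tasks and candidate predictors. The rule needs probabilities bounded away from zero and no model for the panel. Corollary 3.3 shows that the orders agree across library sizes.

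The estimator is the model-assisted one reviewed by Breidt and Opsomer (2017); Dagdoug and Haziza (2026) discuss its cross-fitted form. The choice between imputing a derived variable and deriving it from imputed components is studied by von Hippel (2009) and Morris et al. (2014). Two classical facts suggest a conflict between invariance and accuracy. Exact consistency under marginalization forces linear pooling (McConway, 1981), and linear estimators adapt poorly to sparse signals (Donoho and Johnstone, 1998). Neither determines what approximate invariance costs.

Our proofs borrow from two other literatures. Multicalibration produces one predictor suited to many uses (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Błasiok et al. (2023) obtain it by size-penalized loss minimization over a class closed under composition, and Lemma B.1(b) is a version of their argument. Eaton et al. (2026) bound the disagreement of two fits to the same outcome by the local drop in a learning curve. Over $L$ doublings of model size, this gives root mean square disagreement $O(L^{-1/2})$ at some outcome-dependent size. We compare fits to different records that share only a task, and obtain $O(L^{-1})$ with one rule for all tasks.

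The logarithm has a counterpart in Banach space theory. A nearly additive map on an $N$-dimensional Hilbert space can be of order $\log N$ times its additivity defect away from every linear map (Enflo et al., 1975; Kalton and Peck, 1979). Our dyadic lower bound follows that tradition, and our averaging over penalties is modeled on Jawerth et al. (1986). The contribution here is the statistical trade-off, with matching orders and with predictions that form a probability law.

Section 2 defines the criteria, Section 3 states the bounds, Section 4 considers computation and Section 5 concludes. The longer proofs are in the appendices.

## 2 Panel, targets and performance criteria

### 2.1 Observation law and imputation rules

Household $h=1,\dots,H$, with $H\ge3$, has always-visible covariates and a record $Y_h$. Records lie in a finite set $\mathcal Y$ of $m\ge2$ admissible values, such as pairs $(V,D)$ of value and debt. The panel $Y=(Y_h)$ is nonrandom. Record $h$ is visible when $R_h=1$, where the $R_h$ are independent Bernoulli variables with known probabilities $0<p_h<1$.

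A *field* is a vector indexed by households. Put

$$\xi_h=\frac{R_h}{p_h}-1,\qquad w_h=E\xi_h^2=\frac{1-p_h}{p_h},\qquad \langle f,g\rangle=\frac1H\sum_h w_hf_hg_h,$$

and let $\|\cdot\|$ be the corresponding norm. A *task* is a function $q$ on $\mathcal Y$. Its outcome field is $y=q(Y)$ and its target is $\theta_q=H^{-1}\sum_hy_h$.

An estimator may use the covariates, probabilities, mask, visible records and an independent random seed. Expectations are over the mask and seed. Covariates and probabilities stay fixed when the panel changes.

An *imputation rule* assigns each household a probability law $P_h$ on $\mathcal Y$, computed without $R_h$ and $Y_h$. Cross-fitted models are examples. The fitted task means $c_h=P_hq=\sum_zP_h(z)q(z)$ give

$$T_q=\frac1H\sum_h\Big\{c_h+\frac{R_h}{p_h}(y_h-c_h)\Big\}=\theta_q+\frac1H\sum_h\xi_h(y_h-c_h).\tag{2.1}$$

This estimator is design-unbiased and linear in $q$.

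### 2.2 Error and sensitivity

Define the scaled root mean squared error and the sensitivity by

$$\rho_q(Y)^2=H\,E(T_q-\theta_q)^2,\qquad S_q^2=\max_{Y,Y':\,q(Y)=q(Y')}H\,E\{T_q(Y)-T_q(Y')\}^2.\tag{2.2}$$

The two fits in $S_q$ share their mask and seed. By the triangle inequality, a target-preserving change alters $\rho_q$ by at most $S_q$.

A fixed prediction field $f$ in (2.1) has $\rho_q=\|y-f\|$. For a library $\mathcal F$ of fields, $\min_{f\in\mathcal F}\|y-f\|$ is therefore the error of the best direct predictor, chosen with knowledge of the complete panel.

For amount pairs, write $z_V=\log_2V$, $z_D=\log_2D$ and $\ell=z_D-z_V$. Their sensitivities $S_V$, $S_D$ and $S_\ell$ concern, respectively, changes of debt alone, changes of value alone and common-scale changes.

## 3 The cost of invariance

### 3.1 A lower bound for design-unbiased estimators

Let $t\ge1$ and let $H$ be a multiple of $2^t$. Divide the households into blocks of size $2^t$, and index each block by $a\in\{0,1\}^t$. Let $\mathcal W_t$ contain the fields that equal a signed Walsh function $\pm(-1)^{\sigma\cdot a}$, $\sigma\in\{0,1\}^t$, on each block.

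For any sign field $y$, let $Y^y$ be the panel with $(V_h,D_h)=(1,2)$ where $y_h=1$ and $(2,1)$ where $y_h=-1$. Its log ratio is $y$.

**Theorem 3.1 (Accuracy requires sensitivity).** *Let $\mathcal Y=\{1,2\}^2$, with arbitrary covariates. Let $T_V$ and $T_D$ be finite-variance estimators of the means of $z_V$ and $z_D$ that are design-unbiased on every panel. Put $T_\ell=T_D-T_V$. Then*

$$\frac1{|\mathcal W_t|}\sum_{y\in\mathcal W_t}\rho_\ell(Y^y)\ \ge\ \|1\|-\sqrt2\,t\,(S_\ell+2S_V+2S_D).\tag{3.1}$$

The proof is in Appendix A. The estimators need not come from laws supported on $\mathcal Y$, so cross-fitted Gaussian models and finite generation are covered.

The quantity $\|1\|$ is the scaled error of the Horvitz–Thompson estimator on these panels. Take $H=2^t$ and supply the $H$ Walsh functions as covariates. One covariate then determines the ratio without noise. Nevertheless, estimators with sensitivities $o(1/\log H)$ have asymptotically no average gain from the covariates. For separately fitted amount models $S_V=S_D=0$, so the entire cost appears in the common-scale diagnostic.

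### 3.2 An imputation rule that attains the order

Let $\mathcal Q$ be a nonempty finite set of tasks with values in $[0,1]$. Let $\mathcal F$ be a nonempty finite library of $[0,1]$-valued fields computed from the covariates. For example, it may contain logistic regressions and trees with discretized parameters. Assume $p_h\ge p_0>0$, and set

$$n=\frac{H}{\log(H|\mathcal F||\mathcal Q|)},\qquad \Lambda=\max(4,\log m),\qquad L=\Big\lfloor\frac{\log n}{4\log\Lambda}\Big\rfloor,\qquad \mu_j=n^{-1/4}\Lambda^{-j}.\tag{3.2}$$

A *program* of length $s$ builds fields of laws $Q^0,\dots,Q^s$, where every $Q^0_h$ is uniform on $\mathcal Y$. Instruction $i$ chooses:

- an earlier index $i'<i$ and a task $q\in\mathcal Q$;
- a step $\tau\in\{\pm1,\pm2^{-1},\dots,\pm2^{-L}\}$;
- two fields $g,g'\in\mathcal F\cup\{Q^0q,\dots,Q^{i-1}q\}$.

It then sets

$$Q^i_h(z)\ \propto\ Q^{i'}_h(z)\exp\{\tau(g_h-g'_h)q(z)\}.\tag{3.3}$$

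The output of the program is $Q^s$.

For weights $\nu\in[0,1]^H$ and $j=1,\dots,L$, let $P^j$ be the output of a program minimizing

$$-\frac1H\sum_h\nu_h\log Q^s_h(Y_h)+\mu_js.\tag{3.4}$$

The empty program has objective at most $\log m$, so only finitely many programs compete. Break ties in a fixed order. We call $P^1,\dots,P^L$ the *penalty path*.

The *path-averaged rule* assigns households independently and uniformly to folds $F_1,\dots,F_K$, where $K\ge2$. For fold $k$, it computes the penalty path with

$$\nu_h=p_0^2\,1\{h\notin F_k\}\,R_hw_h/p_h.\tag{3.5}$$

Each household $h\in F_k$ receives the mixture $P_h=L^{-1}\sum_jP_h^j$.

**Theorem 3.2 (One law for all tasks).** *Suppose $L\ge1$. There is a constant $C$, depending only on $p_0$ and $K$, such that the path-averaged rule satisfies, for every panel $Y$ and every $q\in\mathcal Q$,*

$$S_q\le\frac CL,\qquad \rho_q(Y)^2\le\min_{f\in\mathcal F}\|q(Y)-f\|^2+\frac C{L^2}.\tag{3.6}$$

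*Moreover, consider any sequence of such problems with $p_0,K$ fixed, $L\to\infty$ and $\liminf\rho_q(Y)>0$. Then*

$$\frac{T_q-\theta_q}{\widehat V^{1/2}}\Rightarrow N(0,1),\qquad \widehat V=H^{-2}\sum_{h:R_h=1}\frac{1-p_h}{p_h^2}(y_h-c_h)^2.\tag{3.7}$$

Appendix B gives the proof. Two panels with the same task outcomes can have quite different fits at a given penalty. However, the differences have bounded total squared norm along the path, and differences at distant penalties are nearly orthogonal. Their average therefore has norm of order $1/L$. The proof also constructs a deterministic reference for the fitted task means, whose existence is an assumption in Theorem B.1 of TPD.

### 3.3 The sharp rate and its scope

**Corollary 3.3 (Optimal sensitivity).** *Let $\mathcal Y=\{1,2\}^2$ and $p_h=1/2$. Let $H$ be a multiple of $2^t$, with each household's block and index among its covariates. Let $S^*$ be the infimum of $\max(S_V,S_D,S_\ell)$ over imputation rules satisfying $\rho_\ell(Y^y)\le1/2$ for every $y\in\mathcal W_t$. There are universal constants $C,t_0$ such that*

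$$\frac1{15t}\le S^*\le\frac Ct\qquad(t\ge t_0).$$

*Proof.* Here $\|1\|=1$, so (3.1) gives $5\sqrt2\,tS^*\ge1/2$.

For the upper bound, take $K=2$, $\mathcal Q=\{z_V,z_D,(1+\ell)/2\}$ and $\mathcal F=(1+\mathcal W_t)/2$. Then $\log|\mathcal F|=(t+1)2^{-t}H\log2$. Also $\log(3H)/H\le2^{-t}\log(3\cdot2^t)$. Thus $n\asymp2^t/t$ and $L\asymp t$ for large $t$. Theorem 3.2 bounds the three sensitivities and every $\rho_\ell(Y^y)$, $y\in\mathcal W_t$, by $C/t$. ∎

Since $t\asymp\log n$, the order $1/\log n$ in Theorem 3.2 cannot be improved for fixed $m$. This holds for libraries ranging from size $2H$ to size exponential in $H$. For growing $m$, the upper bound has an additional factor $\log\log m$, and we do not know whether it is necessary.

The lower bound also reaches the two tasks of TPD. On $\{1,2\}^2$,

$$z_V=V-1,\qquad z_D=D-1,\qquad \ell=\min(D/V,2)+\tfrac12\,1\{D/V>0.8\}-\tfrac32.$$

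Consequently, any rule meeting the accuracy requirement of Corollary 3.3 has sensitivity of order at least $1/t$ for one of four indicators: mean value, mean debt, the capped ratio or the share above $0.8$. For the last two, common-scale changes suffice to show it.

## 4 Computation

### 4.1 Separate lasso fits for mean log amounts

Minimizing (3.4) is an exhaustive search. If only mean log amounts are required, and predictions may leave the admissible range, convex fits suffice.

Let $X$ have $d$ columns with entries in $[-1,1]$, and keep the folds and weights (3.5). In this subsection, put

$$n=H/\log(Hd),\qquad L=\lfloor(\log_2n)/16\rfloor,\qquad \mu_j=n^{-1/16}2^{-j}.$$

For a response field $y$, let $\beta_j(y)$ be a lasso solution (Tibshirani, 1996), minimizing

$$\frac1{2H}\sum_h\nu_h\{y_h-(X\beta)_h\}^2+\mu_j|\beta|_1.$$

Let $T[y]$ be (2.1) with the cross-fitted predictions $L^{-1}\sum_{j=1}^LX\beta_j(y)$.

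**Proposition 4.1 (Approximate additivity of lasso paths).** *Suppose $L\ge1$ and the fields $z_V,z_D$ take values in $[-1,1]$. Then*

$$H\,E\{T[z_D]-T[z_V]-T[\ell]\}^2\le C/L^2.$$

*If $\pm\ell$ is a column of $X$, then also $H\,E(T[\ell]-\theta_\ell)^2\le Cn^{-1/16}$. The constant depends only on $p_0$ and $K$.*

The proof is in Appendix C.1. This is a nonlinear counterpart of the fitted-mean identity in Proposition 3.1 of TPD. The separately fitted estimator $T[z_D]-T[z_V]$ has common-scale sensitivity $O(1/L)$ over such panels. On the Walsh design with $H=2^t$, its scaled error tends to zero and its sensitivity has the smallest order allowed by Theorem 3.1.

### 4.2 Admissible imputations and the junta problem

Requiring a law on the admissible values changes the computational problem. Take $\mathcal Y=\{1,2\}^2$, $p_h=1/2$ and $d$ binary covariates. A *literal* is a covariate or its complement.

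Fix an imputation rule. For a binary field $b$, let $F(b)$ be the expected prediction of $z_D$ on the panel with $z_V=0$ and $z_D=b$. Put $S=\max(S_V,S_D,S_\ell)$. Let $\rho_0$ be the largest scaled error for $z_D$ on these panels when $b$ is a literal or a constant.

**Proposition 4.2 (Invariance forces learning of interactions).** *If $b$ is a function of $k\ge1$ covariates, then $\|F(b)-b\|\le Ck2^k(S+\rho_0)$, with $C$ universal.*

The proof is in Appendix C.2. A draw of $z_D$ from $P_h$ is wrong with probability $|F(b)_h-b_h|$, so the proposition bounds the average misclassification rate.

Suppose a polynomial-time rule had $S+\rho_0\to0$ as $H=d\to\infty$, uniformly over covariate arrays. Theorem 3.2 achieves this apart from the running time. Insert a test point at a random position among $d-1$ independent labeled examples from the same distribution, and simulate the mask. For each fixed $k$, the rule would predict any function of $k$ unknown covariates with vanishing error, in polynomial time with an exponent independent of $k$.

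This is the junta learning problem. We know of no such algorithm, even for uniform examples: the exponents of Mossel et al. (2004) and Valiant (2015) grow linearly in $k$. The argument is a reduction and gives no unconditional time bound.

## 5 Conclusion

Under known independent masking, and with finite sets of amounts, tasks and predictors, one joint law can asymptotically match the best direct predictor for every task. Its sensitivity to all target-preserving changes can vanish at the same time. For a fixed set of amounts, the best worst-case order is $1/\log n$.

This affects how the diagnostic should be read. On the Walsh design, sensitivity of order $1/\log H$ is a necessary consequence of using the covariates well, so a small observed sensitivity need not indicate a faulty model.

The lower bound concerns worst-case designs and changes; particular designs can permit exact invariance without loss. The constants in the upper bound are not optimized, and we make no numerical claim for the survey panel analyzed in TPD. Unknown response probabilities and separately missing amounts are not covered.

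## A Proof of the lower bound

### A.1 Implied predictions

Suppose each entry $b_h$ of a random field is computed without $R_h$. For $h\ne i$, the centered variable $\xi_h$ is independent of $(\xi_i,b_h)$. Hence

$$E\Big(\xi_i\sum_h\xi_hb_h\Big)=w_i\,Eb_i.\tag{A.1}$$

For any design-unbiased estimator $T_q$ with finite variance, define its *implied prediction* by

$$\bar c^{\,q}_h(Y)=y_h-H\,E(T_q\xi_h)/w_h.$$

For an imputation rule, (2.1) and (A.1) give $\bar c^{\,q}=Ec$.

**Lemma A.1.** *The entry $\bar c_h^{\,q}(Y)$ does not depend on $Y_h$. Also $\|y-\bar c^{\,q}(Y)\|\le\rho_q(Y)$. If $q(Y)=q(Y')$, then $\|\bar c^{\,q}(Y)-\bar c^{\,q}(Y')\|\le S_q$.*

*Proof.* Write $\xi_h=w_h\{1-(1-R_h)/(1-p_h)\}$. Unbiasedness gives $E(T_q\xi_h)=w_h\{\theta_q-E(T_q\mid R_h=0)\}$. Therefore

$$\bar c_h^{\,q}=H\,E(T_q\mid R_h=0)-\sum_{i\ne h}y_i,$$

which does not involve $Y_h$. The variables $\xi_h/\sqrt{w_h}$ are orthonormal. Bessel's inequality, applied to $T_q-\theta_q$ and to $T_q(Y)-T_q(Y')$, gives the two bounds. ∎

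### A.2 Proof of Theorem 3.1

Write $(u,v)$ for the panel with $z_V=u$ and $z_D=v$. Since $T_\ell=T_D-T_V$, we have $\bar c^{\,\ell}=\bar c^{\,D}-\bar c^{\,V}$. Put

$$G(y)=\bar c^{\,\ell}(Y^y),\qquad \delta=2S_\ell+4S_V+4S_D.$$

*Step 1: approximate additivity.* We claim that sign fields with $y+y'=\tilde y+\tilde y'$ satisfy

$$\|G(y)+G(y')-G(\tilde y)-G(\tilde y')\|\le\delta.\tag{A.2}$$

Let $x=(1+y)/2$ and $x'=(1+y')/2$. Then $Y^y=(1-x,x)$ and $Y^{y'}=(1-x',x')$. Exchange the value columns of these two panels. By Lemma A.1, applied twice to each amount, $G(y)+G(y')$ is within $2S_V+2S_D$ of

$$\bar c^{\,\ell}(1-x',x)+\bar c^{\,\ell}(1-x,x').$$

Both new panels have log ratio $(y+y')/2$. The same exchange for $\tilde y,\tilde y'$ produces two more panels with this log ratio. Comparing the two pairs costs $2S_\ell$, which proves (A.2).

*Step 2: a chain of distributions.* For $0\le j\le t$, divide each block into subcubes by fixing $a_{j+1},\dots,a_t$. Under the law $\mathcal D_j$, the field $y$ equals an independent, uniformly chosen signed Walsh function of $(a_1,\dots,a_j)$ on each subcube. Thus $\mathcal D_t$ is uniform on $\mathcal W_t$, while $\mathcal D_0$ gives independent uniform signs. Set

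$$\gamma_j=E_{y\sim\mathcal D_j}\langle G(y),y\rangle.$$

Because $G(y)_h$ does not depend on $y_h$, we have $\gamma_0=0$.

For $j\ge1$, write $y=y^0+y^1$, where $y^i$ is supported on $\{a_j=i\}$. Consider the two halves of a $j$-dimensional subcube. Under both $\mathcal D_j$ and $\mathcal D_{j-1}$, they carry uniform Walsh functions of $(a_1,\dots,a_{j-1})$ with independent uniform signs. The two Walsh functions are equal under $\mathcal D_j$ and independent under $\mathcal D_{j-1}$.

It follows that $y^0$ has the same marginal under both laws, and that both laws are invariant under $y^1\mapsto-y^1$. Under either law,

$$E\langle G(y),y^0\rangle=\tfrac12E\langle G(y^0+y^1)+G(y^0-y^1),\,y^0\rangle.$$

Couple the laws so that they share $y^0$. In both cases the two arguments of $G$ sum to $2y^0$. By (A.2), the two expectations differ by at most $\delta\|y^0\|/2$.

The same argument applies to $y^1$. The norms of $y^0$ and $y^1$ are nonrandom, and their sum is at most $\sqrt2\|1\|$. Hence

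$$|\gamma_j-\gamma_{j-1}|\le\delta\|1\|/\sqrt2.$$

*Step 3: the error bound.* Summing gives $\gamma_t\le t\delta\|1\|/\sqrt2$. By Lemma A.1 and the Cauchy–Schwarz inequality,

$$\|1\|\,E_{\mathcal D_t}\rho_\ell(Y^y)\ \ge\ E_{\mathcal D_t}\langle y-G(y),y\rangle\ \ge\ \|1\|^2-t\delta\|1\|/\sqrt2.$$

Dividing by $\|1\|$ proves (3.1). ∎

## B Proof of the upper bound

Fix $q\in\mathcal Q$ and put $y=q(Y)$. Constants $C$ depend only on $p_0$ and $K$. Write $\langle f,g\rangle_\nu=H^{-1}\sum_h\nu_hf_hg_h$.

We use two results of Hoeffding (1963). A random variable $Z\in[0,1]$ satisfies $\log Ee^{aZ}\le aEZ+a^2/8$ for all real $a$. An average of $H$ independent variables, each in an interval of length one, deviates from its mean by more than $\zeta$ with probability at most $2e^{-2H\zeta^2}$.

### B.1 Two properties of a penalty path

Let $s_j$ be the length of the program producing $P^j$, and put $c^j=P^jq$. Since $\Lambda^L\le n^{1/4}$ and $L\ge1$,

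$$s_j\le(\log m)/\mu_L\le\Lambda n^{1/2}\le n^{3/4}.$$

Let $\mathcal G$ consist of $\mathcal F$ and the fields $Qq$, where $Q$ is the output of a program of length at most $n^{3/4}$. At index $j$, give cost zero to $c^j$ and to members of $\mathcal F$. The cost of any other member of $\mathcal G$ is the length of a shortest program producing it.

**Lemma B.1.** *For every panel and all weights $\nu\in[0,1]^H$, the following hold.*

*(a) $\sum_{j=1}^L\mu_{j+1}s_j\le4/3$.*

*(b) Let $g,g'\in\mathcal G$ have total cost at most $\sigma$ at index $j$, and put $\Delta=g-g'$. For $\tau\in\{1,2^{-1},\dots,2^{-L}\}$,*

$$|\langle y-c^j,\Delta\rangle_\nu|\le\frac\tau8\|\Delta\|_\nu^2+\frac{\mu_j(\sigma+1)}\tau.$$

*Proof.* (a) Let $\Phi(\mu)\in[0,\log m]$ be the minimum of (3.4) at penalty $\mu$. Evaluating the $j$th minimizer at $\mu_{j+1}$ gives

$$(\mu_j-\mu_{j+1})s_j\le\Phi(\mu_j)-\Phi(\mu_{j+1}).$$

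Summing yields $(\Lambda-1)\sum_j\mu_{j+1}s_j\le\log m\le\Lambda$. Now use $\Lambda\ge4$.

(b) Concatenate the program for $P^j$ with those needed for $g$ and $g'$. Add one instruction that tilts $P^j$ by $\exp(\pm\tau\Delta_hq)$. The length increases by at most $\sigma+1$. The loss changes by

$$\frac1H\sum_h\nu_h\big\{\mp\tau\Delta_hy_h+\log P^j_he^{\pm\tau\Delta_hq}\big\}\le\mp\tau\langle y-c^j,\Delta\rangle_\nu+\frac{\tau^2}8\|\Delta\|_\nu^2.$$

By optimality, this change is at least $-\mu_j(\sigma+1)$ for either sign. ∎

### B.2 From training weights to the panel

The weights (3.5) are independent across households and lie in $[0,1]$. Their means are $\kappa w_h$, where $\kappa=p_0^2(1-1/K)$. The evaluation weights $p_0w_h1\{h\in F_k\}$ are also independent and in $[0,1]$, with means $p_0w_h/K$.

In a program of length at most $n^{3/4}\le H$, each instruction has at most $2H(L+1)|\mathcal Q|(|\mathcal F|+H)^2$ choices. Thus

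$$\log(|\mathcal G|+1)\le Cn^{3/4}\log(H|\mathcal F||\mathcal Q|)=CHn^{-1/4}.$$

Hoeffding's inequality and a union bound give an event $\mathcal E$, of probability at least $1-1/H$, with the following property. For every fold, both kinds of weights and all $g_1,\dots,g_4\in\mathcal G\cup\{y\}$, the weighted inner product of $g_1-g_2$ and $g_3-g_4$ is within $Cn^{-1/8}$ of its expectation.

On $\mathcal E$, Lemma B.1(b) for each fold's path therefore implies

$$|\langle y-c^j,\Delta\rangle|\le\frac\tau8\|\Delta\|^2+\frac{\mu_j(\sigma+1)}{\kappa\tau}+\eta,\qquad\eta=Cn^{-1/8}.\tag{B.1}$$

A path fitted with the deterministic weights $\kappa w_h$ also satisfies (B.1). Since $n\ge4^{4L}$, both $\eta$ and $1/H$ are at most $C2^{-L}$, and hence at most $C/L^2$.

For $g$ of cost at most $\sigma$, take $\tau=1$ and $\Delta=g-c^j$ in (B.1). Expanding $\|y-g\|^2$ gives

$$\tfrac34\|g-c^j\|^2\le\|y-g\|^2-\|y-c^j\|^2+2\mu_j(\sigma+1)/\kappa+2\eta.\tag{B.2}$$

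### B.3 Comparing two paths

**Lemma B.2.** *Let $(c^j)$ and $(\tilde c^j)$ come from penalty paths for two panels with the same outcome field $y$. The weights may differ. If both paths satisfy (B.1), then*

$$\Big\|\frac1L\sum_{j=1}^L(c^j-\tilde c^j)\Big\|^2\le C(L^{-2}+\eta).$$

*Proof.* Put

$$e_j=c^j-\tilde c^j,\qquad b_j=\frac{\mu_{j+1}(s_j+\tilde s_j+1)}\kappa,\qquad U_j=\|y-c^j\|^2+\|y-\tilde c^j\|^2.$$

Lemma B.1(a) gives $\sum_jb_j\le3/\kappa$. Also $0\le U_j\le2/p_0$. Both paths minimize over the same set of programs, so each supplies test fields for the other.

We first bound the squared norms. For $j<L$, apply (B.2) to $c^{j+1}$, once with $g=c^j$ and once with $g=\tilde c^j$. This gives

$$\|e_j\|^2\le2\|c^j-c^{j+1}\|^2+2\|\tilde c^j-c^{j+1}\|^2\le\tfrac83\{U_j-2\|y-c^{j+1}\|^2+4b_j+4\eta\}.$$

The same bound holds with $\tilde c^{j+1}$ in place of $c^{j+1}$. Averaging the two bounds yields

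$$\|e_j\|^2\le\tfrac83(U_j-U_{j+1}+4b_j+4\eta).$$

The sum telescopes, and $\|e_L\|^2\le1/p_0$. Therefore

$$\sum_{j=1}^L\|e_j\|^2\le C(1+L\eta).\tag{B.3}$$

We next bound the cross terms. For $i>j$, write $e_i=(y-\tilde c^i)-(y-c^i)$. Apply (B.1) to both residuals, with $\Delta=e_j$, $\sigma=s_j+\tilde s_j$ and $\tau=2^{-(i-j)}$. Because $\Lambda\ge4$,

$$\mu_i(\sigma+1)/\kappa=\Lambda^{-(i-j-1)}b_j\le4\cdot4^{-(i-j)}b_j.$$

Consequently

$$|\langle e_i,e_j\rangle|\le2^{-(i-j)}\big(\tfrac14\|e_j\|^2+8b_j\big)+2\eta.\tag{B.4}$$

Sum (B.4) over $i>j$ and use (B.3). This gives $\|\sum_je_j\|^2\le C(1+L^2\eta)$. ∎

### B.4 Proof of Theorem 3.2

*A reference determined by the task outcomes.* For each attainable field $y$, choose one panel whose outcome field is $y$. Fit its penalty path with weights $\kappa w_h$, and let $c^*$ be the average of the resulting task means. This field is deterministic and depends on $Y$ only through $y$. It is used only in the proof.

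Let $c^{j,k}$ denote the task means along the path for fold $k$, evaluated at all households. The fitted field $c$ agrees on $F_k$ with $L^{-1}\sum_jc^{j,k}$. On $\mathcal E$, Lemma B.2 places each of these $K$ averages within $C/L$ of $c^*$. Outside $\mathcal E$ we still have $\|c-c^*\|^2\le1/p_0$. Hence

$$E\|c-c^*\|^2\le C/L^2.\tag{B.5}$$

*Sensitivity.* Suppose the entries of a field $b$ on each $F_k$ depend only on the folds and the masks outside $F_k$. Given those variables, the terms $\xi_hb_h$, $h\in F_k$, are independent and centered. The Cauchy–Schwarz inequality over folds then gives

$$E\Big(H^{-1/2}\sum_h\xi_hb_h\Big)^2\le K\,E\|b\|^2.\tag{B.6}$$

Write $\sqrt H(T_q-\theta_q)=A+B$, where

$$A=H^{-1/2}\sum_h\xi_h(y_h-c_h^*),\qquad B=H^{-1/2}\sum_h\xi_h(c^*_h-c_h).$$

By (B.5) and (B.6), $EB^2\le C/L^2$. Panels with the same $y$ have the same $\theta_q$ and the same $A$. Thus $S_q\le C/L$.

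*Accuracy.* We have $EA^2=\|y-c^*\|^2$. By (A.1), $E(AB)=E\langle y-c^*,c^*-c\rangle$. Therefore

$$\rho_q(Y)^2=E\|y-c\|^2-E\|c-c^*\|^2+EB^2\le E\|y-c\|^2+C/L^2.$$

On $\mathcal E$, convexity and the bound for the evaluation weights give

$$\|y-c\|^2\le\frac1L\sum_{j,k}\|(y-c^{j,k})1_{F_k}\|^2\le\frac1{KL}\sum_{j,k}\|y-c^{j,k}\|^2+Cn^{-1/8}.$$

Apply (B.2) with $g=f\in\mathcal F$ and $\sigma=0$. Every $\|y-c^{j,k}\|^2$ is at most $\|y-f\|^2+Cn^{-1/8}$. The complement of $\mathcal E$ contributes at most $C/H$ to the expectation. This proves (3.6).

*Studentization.* If $L\to\infty$, then $H\to\infty$ and $B\to0$ in mean square. Hence $\|y-c^*\|=\rho_q(Y)+o(1)$ is bounded away from zero. The independent summands of $A$ are uniformly $O(H^{-1/2})$, so Lindeberg's theorem gives $A/\|y-c^*\|\Rightarrow N(0,1)$.

Replacing $c$ by $c^*$ changes $H\widehat V$ by at most $C\|c-c^*\|$, which is $o_P(1)$ by (B.5). After this replacement, $H\widehat V$ has mean $\|y-c^*\|^2$ and variance $O(1/H)$. Slutsky's theorem proves (3.7). ∎

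## C Proofs of the computational results

### C.1 Proof of Proposition 4.1

Fix a fold. The lasso optimality conditions, and the telescoping argument of Lemma B.1(a), give

$$|\langle y-X\beta_j(y),X\gamma\rangle_\nu|\le\mu_j|\gamma|_1\quad\text{for all }\gamma,\qquad\sum_j\mu_j|\beta_j(y)|_1\le\|y\|_\nu^2.$$

Put $\gamma_j=\beta_j(z_D)-\beta_j(z_V)-\beta_j(\ell)$. Then $\sum_j\mu_j|\gamma_j|_1\le6$. Since $z_D-z_V-\ell=0$, the field $X\gamma_i$ is a signed sum of three lasso residuals. For $i\ge j$, it follows that

$$|\langle X\gamma_i,X\gamma_j\rangle_\nu|\le3\mu_i|\gamma_j|_1=3\cdot2^{-(i-j)}\mu_j|\gamma_j|_1.$$

Thus $\bar\gamma=L^{-1}\sum_j\gamma_j$ satisfies $\|X\bar\gamma\|_\nu^2\le72/L^2$. Since $\mu_L\ge n^{-1/8}$, it also satisfies $|\bar\gamma|_1\le6n^{1/8}/L$.

Let $\zeta$ be the largest entrywise difference between the Gram matrices of $X$ under $\langle\cdot,\cdot\rangle_\nu$ and $\kappa\langle\cdot,\cdot\rangle$. Hoeffding's inequality and a union bound give $E\zeta\le Cn^{-1/2}$. For every $\gamma$,

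$$\kappa\|X\gamma\|^2\le\|X\gamma\|_\nu^2+\zeta|\gamma|_1^2.\tag{C.1}$$

Hence $E\|X\bar\gamma\|^2\le C/L^2$ in each fold. Equations (2.1) and (B.6) prove the first claim.

For the second, write $\ell=X\beta$ with $|\beta|_1=1$. Comparing the objective with its value at $\beta$ gives $\|X(\beta_j(\ell)-\beta)\|_\nu^2\le2\mu_j$ and $|\beta_j(\ell)-\beta|_1\le2$. Apply (C.1), average over $j$ and use (B.6). ∎

### C.2 Proof of Proposition 4.2

The field $F(b)$ takes values in $[0,1]$. Let $F_V(a)$ be the expected prediction of $z_V$ on the panel $(a,0)$. For binary fields $a,b$ with disjoint supports, the panels $(a,a+b)$ and $(0,b)$ have the same ratio. Lemma A.1 gives

$$\|F(a+b)-F_V(a)-F(b)+F_V(0)\|\le4S.$$

Subtract the case $b=0$, and use $\|F(0)\|\le\rho_0$. This yields

$$\|F(a+b)-F(a)-F(b)\|\le\epsilon,\qquad\epsilon=8S+\rho_0.\tag{C.2}$$

Suppose $a\le x$ for a literal $x$. Then $0\le F(a)\le F(a)+F(x-a)$, and the last field is within $\epsilon+\rho_0$ of $x$. Hence $\|(1-x)F(a)\|\le2\epsilon$.

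If $a$ is a product of literals $x_1,\dots,x_k$, then $1-a\le\sum_i(1-x_i)$. Therefore $\|(1-a)F(a)\|\le2k\epsilon$.

A binary function $b$ of $k$ covariates is a disjoint sum of at most $2^k$ such products. Repeated use of (C.2) gives

$$\|(1-b)F(b)\|\le2^k(2k+1)\epsilon.$$

The same bound holds for $\|bF(1-b)\|$. Finally, $\|F(b)+F(1-b)-1\|\le2\epsilon$, and

$$F(b)-b=(1-b)F(b)-bF(1-b)+b\{F(b)+F(1-b)-1\}.$$

The triangle inequality completes the proof. ∎

## References

Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T. and Nakkiran, P. (2023). Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424.

Breidt, F. J. and Opsomer, J. D. (2017). Model-assisted survey estimation with modern prediction techniques. *Statistical Science* 32, 190–205.

Dagdoug, M. and Haziza, D. (2026). Machine learning methods for finite population parameter estimation in survey sampling. arXiv:2604.01160.

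Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics* 26, 879–921.

Eaton, E., Goel, S., Hussing, M., Kearns, M., Roth, A., Sengupta, S. and Sorrell, J. (2026). Model agreement via anchoring. arXiv:2602.23360.

Enflo, P., Lindenstrauss, J. and Pisier, G. (1975). On the "three space problem". *Mathematica Scandinavica* 36, 199–210.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. *Innovations in Theoretical Computer Science*.

Hébert-Johnson, U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Jawerth, B., Rochberg, R. and Weiss, G. (1986). Commutator and other second order estimates in real interpolation theory. *Arkiv för Matematik* 24, 191–219.

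Kalton, N. J. and Peck, N. T. (1979). Twisted sums of sequence spaces and the three space problem. *Transactions of the American Mathematical Society* 255, 1–30.

McConway, K. J. (1981). Marginalization and linear opinion pools. *Journal of the American Statistical Association* 76, 410–414.

Morris, T. P., White, I. R., Royston, P., Seaman, S. R. and Wood, A. M. (2014). Multiple imputation for an incomplete covariate that is a ratio. *Statistics in Medicine* 33, 88–104.

Mossel, E., O'Donnell, R. and Servedio, R. A. (2004). Learning functions of k relevant variables. *Journal of Computer and System Sciences* 69, 421–434.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B* 58, 267–288.

TPD. *Target-preserving diagnostics*. Source manuscript, cited by its running title.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM* 62(2).

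von Hippel, P. T. (2009). How to impute interactions, squares, and other transformed variables. *Sociological Methodology* 39, 265–291.
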